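\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\def\Net{\mathcal{N}}
\def\QOne{\mathcal{Q}_1}
\def\ROne{\mathcal{R}_1}
\def\Pr{\mathcal{P}}
\def\MC{\operatorname{MC}}
\def\tr{\operatorname{tr}}
\def\C{\mathbb{C}}
\def\HH{\mathcal{H}}

\begin{document}

\title{Dimension-Free Success Probabilities for Entanglement Networks of Bounded Size with a Cut Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the probability $\Pr$ with which one use of a quantum repeater
network yields an exact maximally entangled state of the full min-cut
dimension. The rank of the associated tensor network only decides whether
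$\Pr>0$. We show that if the network has at most $m$ vertices, and every
cut that is not minimum exceeds the min-cut by a factor of at least $K$,
then $1-\Pr\le C2^{-cK^{1/m^2}}$. The constants depend on $m$ but not on
the edge dimensions. For the four-vertex diamond network, the failure
probability decays exponentially in the spare dimension of the middle edge,
uniformly in the other four. Conversely, for each $r\ge2$ some diamond
network with middle dimension $r$ and $K\ge 2r/3$ has
$1-\Pr\ge2^{-O(r^4\log r)}$. Hence, for fixed $m\ge4$, a gap of
$\Theta(\log\log(1/\epsilon))$ ebits is necessary and sufficient to
guarantee failure probability at most $\epsilon$. The protocols combine
dissections of boxes with quantum expanders.
\end{abstract}

\section{Introduction}

When the links of a quantum network have unequal dimensions, its one-shot
behavior depends on their arithmetic as well as on their sizes. A network
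$\Net=(G,d,s,t)$ consists of a simple undirected graph $G$, a dimension
$d_e\ge2$ for each edge, a source $s$ and a sink $t$. The ends of $e$ share
the state $\ket{\Phi_{d_e}}$, where
$\ket{\Phi_d}=d^{-1/2}\sum_i\ket{ii}$, and the vertices may use local
operations and classical communication (LOCC). The value of a cut
separating $s$ from $t$ is the product of the dimensions of its edges. The
least value is the min-cut $\MC(\Net)$.

Cui, Ji, Yu and Zeng~\cite{CJYZ} compared two one-shot capacities. The
repeater capacity $\QOne$ is the largest $D$ for which $s$ and $t$ can
obtain $\ket{\Phi_D}$ with certainty. The tensor network capacity $\ROne$,
also called the quantum max-flow~\cite{CFSSM}, is the largest rank of a
tensor network on $(G,d)$. They observed that a tensor network is a
protocol with some positive success probability, so that
$\QOne\le\ROne\le\MC$, and they raised the question of the gap between
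$\QOne$ and $\ROne$. We ask how large that probability can be made.

\begin{definition}
Let $D=\MC(\Net)$, and consider LOCC protocols that either announce failure
or leave $s$ and $t$ with exactly $\ket{\Phi_D}$. We denote by $\Pr(\Net)$
the supremum of their success probabilities.
\end{definition}

Thus $\Pr>0$ if and only if $\ROne=\MC$, while $\QOne=\MC$ implies $\Pr=1$.
There are networks with $\ROne<\MC$~\cite{CFSSM}, so a lower bound on $\Pr$
needs a hypothesis.

\begin{definition}
A network has \emph{gap at least $K$} if every cut has value either equal
to $\MC(\Net)$ or at least $K\cdot\MC(\Net)$.
\end{definition}

Any number of cuts may tie for the minimum, and ties are the source of the
difficulty. Between two minimum cuts, a space of dimension $D$ has to pass
from one tensor factorization to another without losing a single vector.

The basic example is the \emph{diamond network} $(d_1,\dots,d_5)$
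of~\cite{CJYZ}. Its edges $sn_1$, $sn_2$, $n_1t$, $n_2t$ have dimensions
$d_1,d_2,d_3,d_4$, and the bridge $n_1n_2$ has dimension $d_5$. The four
cuts have values
\begin{equation}\label{eq:cuts}
d_1d_2,\quad d_3d_4,\quad d_1d_4d_5,\quad d_2d_3d_5 .
\end{equation}
In the numerical examples of~\cite{CJYZ} the first two are tied.

Several results on attaining the min-cut are known. Yu~\cite{Yu} proved that
teleportation attains it after all dimensions are multiplied by $k$, for
infinitely many $k$. These $k$ satisfy divisibility conditions that depend
on the dimensions. Gesmundo, Lysikov and Steffan~\cite{GLS} computed
$\ROne$ for a wide range of diamond networks by invariant theory. This
decides whether $\Pr>0$, but gives no estimate of $\Pr$. Assisted
distillation~\cite{SVW,DH,CW} produces approximate maximally entangled
states, at rates approaching the min-cut. This gives no estimate either. A
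pure state on $\C^D\otimes\C^D$ converts to $\ket{\Phi_D}$ with probability
$D$ times the least eigenvalue of its marginal~\cite{Vidal}, and this can
vanish at fidelity $1-1/D$.

This work bounds $1-\Pr$ from above in terms of the gap and the number of
vertices alone (Theorem~\ref{th:gap}), with a sharper bound for diamond
networks (Theorem~\ref{th:diamond}). It then shows how far such bounds can
go (Theorem~\ref{th:lower}).

Logarithms are to base $2$, and $[n]=\{0,\dots,n-1\}$. We write
$\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and
Hilbert--Schmidt norms. The \emph{tensor rank} of an operator between two
$m$-party spaces is the least number of product operators
$A_1\otimes\dots\otimes A_m$ that sum to it. For $m=2$ this is the operator
Schmidt rank.

\section{Changing the local dimensions}
\label{sec:change}

We first solve the problem that arises between two minimum cuts. Fix $m$
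parties.

\begin{definition}
A \emph{box} is a product $X_1\times\dots\times X_m$ of nonempty finite
sets, and $|X_v|$ is its $v$-th \emph{side}. A \emph{figure} $F$ is a
formal disjoint union of finitely many boxes, and $|F|$ is its number of
points. We write $+$ for disjoint union.
\end{definition}

Let $\HH_v(F)$ be the direct sum of the spaces $\C^{X_v}$ over the boxes of
$F$. The points of $F$ span a subspace $\HH(F)$ of $\bigotimes_v\HH_v(F)$.
Operators on a subspace are always extended by zero.

\begin{theorem}\label{th:change}
Let $B$ be a box with sides $b_1,\dots,b_m$. Let $F$ be a figure with
$|F|\le|B|$ that has at most $k$ boxes, each with $v$-th side at most
$kb_v$ for all $v$.

(a) For each $\eta>0$, some isometry $\HH(F)\to\HH(B)$ is within $\eta$, in
operator norm, of an operator of tensor rank at most $C(m,k,\eta)$.

(b) For each integer $\ell\ge2$, there is an operator $T:\HH(F)\to\HH(B)$
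of tensor rank at most $C(m,k)\,\ell$ with
\begin{equation}\label{eq:T}
T^\dagger T\ge I_{\HH(F)},\qquad
\|T\|_2^2\le|F|+12\cdot2^{-\ell/2}|B| .
\end{equation}
\end{theorem}

For instance, for all $p\le q\le2p$ there is a nearly unitary map
$\C^p\otimes\C^q\to\C^q\otimes\C^p$ of bounded operator Schmidt rank. The
classical way to turn a $p\times q$ rectangle into a $q\times p$ one is to
cut it into squares. That takes at least $\log q$ squares when $p$ and $q$
are coprime, by Kenyon's quantitative form~\cite{Kenyon} of a theorem of
Dehn~\cite{Dehn}.

The proof has three parts. We write the difference between $F$ and $B$ as a
telescoping sum over many levels, with a bounded dissection at each level.
The parties can perform all these dissections at once, provided they can
check that they are at the same level. We make this check cheap by
attaching to the levels maximally entangled states of slowly growing
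dimension. The shift along the levels is in the spirit of coherent state
exchange~\cite{LTW}.

\subsection{Dissections}

An injection $F\to F'$ has \emph{$h$ pieces} if $F$ is a disjoint union of
$h$ sub-boxes, each of which is sent into a box of $F'$ by a product of $m$
injections. It induces an isometry of tensor rank at most $h$. We write
$F\preceq F'$ if there is an injection with $O(1)$ pieces, and $F\cong F'$
if there is such a bijection. The number of pieces is preserved by
inverting a bijection, adds under unions, and at most multiplies under
composition. We may therefore combine a bounded number of these relations.

Let $h_1\ge\dots\ge h_m\ge0$ be integers. For a \emph{level}
$0\le j\le h_1$, put
\[
j_v=\min(j,h_v),\qquad \sigma_{v,j}=2^{h_v-j_v}.
\]
The \emph{cell} $\Gamma_j$ is the box with sides $\sigma_{v,j}$. Put
$q=m(k+1)^m$.

\begin{lemma}\label{lm:normal}
Let $F$ have at most $k$ boxes, with $v$-th sides at most
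$\mu\sigma_{v,0}$. There are figures $R_0,\dots,R_{h_1}$ and integers
$n_0,e_j\ge0$ such that
\[
F\cong R_0+n_0\Gamma_0,\qquad R_j\cong R_{j+1}+e_j\Gamma_{j+1}.
\]
Each $R_j$ has at most $q$ boxes, each of which fits in $\Gamma_j$, and
$R_{h_1}$ is empty. The numbers of pieces are bounded in terms of
$m,k,\mu$.
\end{lemma}

\begin{IEEEproof}
Let $\Lambda_{v,j}$ consist of $\sigma_{v,j}$ and the nonzero residues
modulo $\sigma_{v,j}$ of the $v$-th sides of the boxes of $F$. It has at
most $k+1$ elements. For $1\le u\le m+1$, say that a box has \emph{type
$u$} at level $j$ if its $v$-th side equals $\sigma_{v,j}$ for $v<u$, is at
most $\sigma_{v,j}$ for $v=u$, and lies in $\Lambda_{v,j}$ for $v>u$. A box
of type $m+1$ is a cell.

To cut a box at level $j$, divide its $v$-th side into parts of size
$\sigma_{v,j}$ and at most one smaller part, for every $v$. Cutting $F$ at
level $0$ gives $O(1)$ boxes of type $1$. Since
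$\sigma_{v,j-1}/\sigma_{v,j}\in\{1,2\}$, a box of type $u$ at level $j-1$
is cut into at most $2^m$ boxes of type $u$ at level $j$.

To construct $R_j$, cut $F$ (if $j=0$) or $R_{j-1}$ at level $j$. Then do
the following for $u=1,\dots,m$ in turn. Group the boxes of type $u$ by
their sides in the directions $v>u$. Glue each group along direction $u$,
and cut the result at level $j$. This leaves at most one box whose $u$-th
side is smaller than $\sigma_{u,j}$, and we put it into $R_j$. The other
boxes have type $u+1$ and pass to the next step.

No step increases the number of boxes, and each adds at most $(k+1)^m$
boxes to $R_j$. At the end only cells remain outside $R_j$. At level $h_1$
the cell is a point, so nothing is put into $R_{h_1}$.
\end{IEEEproof}

\subsection{Testing the level}

Quantum expanders exist in every dimension. Precisely, for each $\delta>0$
there is a $g$ such that, for every $z\ge1$, there are unitaries
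$u_{z,1},\dots,u_{z,g}$ on $\C^z$ for which
$\mathcal E_z(X)=g^{-1}\sum_lu_{z,l}Xu_{z,l}^\dagger$ satisfies
\begin{equation}\label{eq:exp}
\|\mathcal E_z(X)-\tr(X)I/z\|_2\le\delta\|X\|_2
\end{equation}
for all $X$. See Hastings~\cite{Hastings}, and \cite[Eq.~(4.6)]{Pisier} for
a bound valid for all $z$.

Aharonov et al.~\cite{AHLNSV} used expanders to test for $\ket{\Phi_z}$
with constant communication. The next lemma combines their test with the
fact that expanders of very different dimensions are nearly orthogonal.
That fact is from~\cite{JP,Pisier}, and we follow the Cauchy--Schwarz
argument of \cite[Lemma~1.11]{Pisier}.

\begin{lemma}\label{lm:test}
Let $0<\eta<1$, and let $z_1,\dots,z_n$ be positive integers with
$z_{i+1}\ge2z_i/\eta^2$. On a bipartite space
\[
\Big(\bigoplus_i\mathcal A_i\otimes\C^{z_i}\Big)\otimes
\Big(\bigoplus_i\mathcal B_i\otimes\C^{z_i}\Big),
\]
the projector
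$\bigoplus_iI_{\mathcal A_i\otimes\mathcal B_i}\otimes
\ket{\Phi_{z_i}}\bra{\Phi_{z_i}}$ is within $\eta$, in operator norm, of an
operator whose tensor rank is bounded in terms of $\eta$ alone.
\end{lemma}

\begin{IEEEproof}
Take $\delta=\eta^2/2$ in \eqref{eq:exp}, and consider
\[
\frac1g\sum_{l=1}^g\Big(\bigoplus_iI\otimes u_{z_i,l}\Big)\otimes
\Big(\bigoplus_iI\otimes\bar u_{z_i,l}\Big).
\]
This operator preserves each block $(i,i')$. With $z=z_i$ and $z'=z_{i'}$,
it acts there on $z\times z'$ matrices by
$\mathcal F(X)=g^{-1}\sum_lu_{z,l}Xu_{z',l}^\dagger$. For $i=i'$ the error
is at most $\delta$, by \eqref{eq:exp}. By symmetry, it remains to show
that $\mathcal F$ has norm at most $\eta$ when $z>z'$.

Let $\|X\|_2=\|Y\|_2=1$. Use the singular value decomposition to write
$X=X_1X_2$, where the nonzero eigenvalues of both $X_1X_1^\dagger$ and
$X_2^\dagger X_2$ are the nonzero singular values of $X$. Factor $Y$
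likewise. Cauchy--Schwarz, applied to the matrices
$Y_1^\dagger u_{z,l}X_1$ and $X_2u_{z',l}^\dagger Y_2^\dagger$, gives
\begin{align*}
|\tr Y^\dagger\mathcal F(X)|^2\le{}&
\tr\big[Y_1Y_1^\dagger\,\mathcal E_z(X_1X_1^\dagger)\big]\\
&\times\tr\big[Y_2^\dagger Y_2\,\mathcal E_{z'}(X_2^\dagger X_2)\big].
\end{align*}
The second factor is at most $1$. The first is at most
$\|X\|_1\|Y\|_1/z+\delta\le z'/z+\delta\le\eta^2$.
\end{IEEEproof}

\subsection{The construction}

\begin{IEEEproof}[Proof of Theorem~\ref{th:change}]
Implied constants depend only on $m$ and $k$.

\emph{1. The telescoping sum.} Put $w=(2^{m+1}+5)q$ and $L=(4w)^m+3q$. Let
$2^{h_v}$ be the largest power of two not exceeding $\max(1,b_v/L)$, and
number the parties so that $h_1\ge\dots\ge h_m$. Lemma~\ref{lm:normal}
applies to $F$ and $B$ with $\mu=2kL$. It gives figures $R_j$ and $R'_j$,
and integers $n_j,n'_j$ with
\[
|F|=n_j|\Gamma_j|+|R_j|,\qquad |B|=n'_j|\Gamma_j|+|R'_j| .
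\]
Put $N_j=n'_j-n_j$. Since $|F|\le|B|$, we have $N_j\ge-q$ and
$N_{h_1}\ge0$. Let $J$ be the first level at which $N_J\ge q$ or $J=h_1$.
In both cases $R_J\preceq N_J\Gamma_J$. If $J=0$, this gives $F\preceq B$,
and the theorem follows. Assume $J\ge1$.

For $0\le j\le J$ define
\[
F_j=R_j+q\Gamma_j,\qquad B_j=R'_j+(q+N_j)\Gamma_j .
\]
From $N_{J-1}<q$ we get $|B|-|F|\le2q|\Gamma_{J-1}|$, and hence
$N_J\le(2^{m+1}+1)q$. So each $F_j+B_j$ has at most $w$ boxes, all fitting
in $\Gamma_j$. Moreover,
\begin{equation}\label{eq:steps}
F_j+B_{j+1}\cong B_j+F_{j+1}\ \ (j<J),\qquad F_J\preceq B_J .
\end{equation}
Indeed, both sides of the first relation dissect into $R_{j+1}+R'_{j+1}$
and $O(1)$ cells $\Gamma_{j+1}$. The numbers of cells agree, because
$|B_j|-|F_j|=|B|-|F|$ for all $j$.

As $h_1\ge1$, we have $|B|\ge L|\Gamma_0|$. Hence $n'_0\ge L-q$ and
$n_0-q\ge(4w)^m$. Glue $(4w)^m$ cells into a box $Y$ with sides
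$4w\,2^{h_v}$. Then
\[
F\cong Y+F_0+Z,\qquad B\cong Y+B_0+Z,
\]
where $Z$ consists of $O(1)$ cells. It suffices to construct the required
operators from $\HH(Y+F_0)$ to $\HH(Y+B_0)$. Adding the identity on
$\HH(Z)$ and composing with these two dissections multiplies the tensor
rank by $O(1)$.

\emph{2. Storing the levels in $Y$.} Fix $\ell\ge2$, and put
\[
z_i=2^{\lfloor\max(i-\ell,0)/(2m)\rfloor}.
\]
For $0\le i\le h_v$, the subspace of party $v$ with \emph{label} $i$ is a
copy of
\begin{align*}
&\C^w\otimes\C^{2^{h_v-i}}\otimes\C^{z_i}&&(v\ge2),\\
&\C^w\otimes\C^{2^{h_1-i}}\otimes
 \textstyle\bigotimes_{u\ge2}\C^{z_{\min(i,h_u)}}&&(v=1).
\end{align*}
We call the factors $\C^z$ ancillas. This subspace has dimension at most
$w2^{h_v-i/2}$. Since $\sum_{i\ge0}2^{-i/2}<4$, the labelled subspaces can
be chosen mutually orthogonal inside $\HH_v(Y)$.

For $0\le j\le h_1$, let $\Pi_j$ project onto the vectors in which every
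party $v$ has label $j_v$, and party $1$ shares $\ket{\Phi_{z_{j_v}}}$ with
each $v\ge2$ in the corresponding ancillas. Put $\Pi=\sum_j\Pi_j$. Let
$S_i$ be the product projector onto the vectors of $\HH(Y)$ in which party
$1$ has label at least $i$. Then
\begin{equation}\label{eq:small}
\tr S_i\le2^{-i/2}|Y| .
\end{equation}

Number the boxes of $F_j+B_j$ by elements of $[w]$. Encode the point $x$ of
box $\alpha$ as the vector in the range of $\Pi_j$ in which each party $v$
holds $\ket{\alpha,x_v}$ in its first two registers. This gives mutually
orthogonal copies $\hat F_j,\hat B_j\subset\HH(Y)$ of
$\HH(F_j),\HH(B_j)$. Let $\Omega$ project onto their sum. Together, the
maps in \eqref{eq:steps} define an isometry
\[
W:\hat F_0\oplus\bigoplus_{j=1}^J(\hat F_j\oplus\hat B_j)\to
\hat B_0\oplus\bigoplus_{j=1}^J(\hat F_j\oplus\hat B_j).
\]
The operator $I_{\HH(Y)}+W-\Omega$ vanishes on $\hat B_0$, is isometric on
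the orthogonal complement of $\hat B_0$, and has range orthogonal to
$\hat F_0$. Add to it the encoding $\HH(F_0)\to\hat F_0$ and the decoding
$\hat B_0\to\HH(B_0)$. The result is an isometry
\[
U=U_0+(W-\Omega):\HH(Y+F_0)\to\HH(Y+B_0).
\]
Here $U_0$ has tensor rank $O(1)$, because $z_0=1$.

\emph{3. Acting on all levels at once.} We claim that
\begin{equation}\label{eq:Xi}
W-\Omega=\Xi\,\Pi,
\end{equation}
where $\Xi$ has tensor rank $O(1)$ and norm $O(1)$, and changes the label
of party $1$ by at most one.

A piece of \eqref{eq:steps} that starts at level $j$ ends at level $j-1$,
$j$ or $j+1$. It acts as a product on the first two registers of the
parties. On each shared ancilla state it either does nothing, or appends or
removes one Bell pair, which takes two product terms. Therefore
$(W-\Omega)\Pi_j=\Xi_j\Pi_j$, where $\Xi_j$ is a sum of $O(1)$ products
$A_1\otimes\dots\otimes A_m$ of contractions, and $\Xi_j=0$ for $j>J$. Each
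$A_v$ is supported on label $j_v$, and maps into a single label within one
of $j_v$. If $h_v<j$, the label and the ancilla of $v$ do not change, and
we may take $A_v$ to be one of the $w^2$ operators
$\ket{\alpha'}\bra{\alpha}\otimes I$ on label $h_v$.

Number the terms of each $\Xi_j$. Put terms from different levels in one
class if they have the same number, the same set $\{v:h_v<j\}$, and the
same factors at the parties in this set. There are $O(1)$ classes. For each
class form a single product operator. At a party in the set, use the common
factor. At any other party, use the sum of its factors over the class. Such
a sum has norm at most $3$, since its terms are supported on distinct
labels and move them by at most one.

Party $1$ is never in the set. So on the range of $\Pi_j$ this product acts
as the term of level $j$ in the class, or as zero if there is none. The sum
$\Xi$ of these products satisfies \eqref{eq:Xi}.

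\emph{4. Replacing $\Pi$.} For $j\le\ell$ the ancillas are trivial, so
$\Pi_j$ is a product operator. The remaining part of $\Pi$ is
\[
\Pi'=\sum_{j>\ell}\Pi_j=S_{\ell+1}\Pi^{(2)}\cdots\Pi^{(m)}S_{\ell+1}.
\]
Here $\Pi^{(v)}$ acts on parties $1$ and $v$. It checks that their labels
are $j$ and $j_v$ for some $j>\ell$, and that their shared ancillas are in
the state $\ket{\Phi_{z_{j_v}}}$.

If $h_v\le\ell$, then $\Pi^{(v)}$ is a product operator. Otherwise, group
the labels $j>\ell$ of party $1$ by the value $i=j_v$. For $0<\eta<1$,
split the range $\ell<i\le h_v$ into residue classes modulo
$2m\lceil\log(2/\eta^2)\rceil$. Lemma~\ref{lm:test} applies to each class,
and different classes occupy orthogonal subspaces. In either case
$\Pi^{(v)}$ is within $\eta$ of an operator $E_v$ whose tensor rank is
bounded in terms of $m$ and $\eta$. Put
$E=S_{\ell+1}E_2\cdots E_mS_{\ell+1}$ and
\[
\tilde U=U_0+\Xi\Big(\sum_{j\le\ell}\Pi_j+E\Big).
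\]
Its tensor rank is at most $O(\ell)+C(m,k,\eta)$. The error
$\Delta=\tilde U-U=\Xi(E-\Pi')$ satisfies
\begin{equation}\label{eq:Delta}
\|\Delta\|=O(\eta),\qquad \Delta=S_\ell\,\Delta\,S_{\ell+1}.
\end{equation}
Taking $\ell=2$ and rescaling $\eta$ proves (a).

\emph{5. Amplifying the small levels.} For (b), fix $\eta$, depending only
on $m$ and $k$, so that $\|\Delta\|\le1/2$. Put $S=S_{\ell-1}$ and
$T=\tilde U(I+S)$, which has tensor rank $O(\ell)$. For a vector $\psi$,
let $\psi_1=S\psi$ and $\psi_0=\psi-\psi_1$. By \eqref{eq:Delta},
\[
T\psi=U\psi_0+2(U+\Delta)\psi_1 .
\]
The isometry $U$ raises the label of party $1$ by at most one and sends
$\HH(F_0)$ to label $0$, so $S_\ell U\psi_0=0$. Hence $U\psi_0$ is
orthogonal to $\Delta\psi_1$, as well as to $U\psi_1$. It follows that
\[
\|\psi\|^2\le\|T\psi\|^2\le\|\psi_0\|^2+9\|\psi_1\|^2 .
\]
That is, $I\le T^\dagger T\le I+8S$. Now \eqref{eq:small} and $|Y|\le|B|$
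give \eqref{eq:T}.
\end{IEEEproof}

\section{Attaining the min-cut}

\subsection{Networks with a gap}

We will use the following form of the max-flow/min-cut
theorem~\cite{Gale}. Suppose a graph has integer capacities, and its
vertices have integer supplies that sum to zero. If no vertex set has total
supply above the capacity of its boundary, then the supplies can be routed
by an integral flow.

\begin{theorem}\label{th:gap}
For each $m$ there are $C,c>0$ such that every network with at most $m$
vertices and gap at least $K$ satisfies
\begin{equation}
1-\Pr(\Net)\le C\,2^{-cK^{1/m^2}} .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $D=\MC(\Net)$. We may assume $D>1$.

\emph{1. Clusters.} Put two vertices in the same \emph{cluster} if no
minimum cut separates them. Fix a maximum flow for the capacities
$\log d_e$. It saturates every edge of every minimum cut, in the direction
away from the source side. This orients all edges between clusters. There
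is no directed cycle of clusters, since a path that leaves the source side
of a minimum cut cannot return to it. Order the clusters topologically,
with that of $s$ first and that of $t$ last.

Let $a_v$ and $b_v$ be the products of the dimensions of the oriented edges
entering and leaving $v$, except that $a_s=b_t=D$. Write $a(W)$ and $b(W)$
for their products over a set $W$. By conservation of flow,
$a(X)=b(X)=:D_X$ for each cluster $X$.

For $\emptyset\ne W\subsetneq X$, let $\gamma(W)$ be the product of the
dimensions of the edges between $W$ and $X\setminus W$. We claim that
\begin{equation}\label{eq:slack}
\log\gamma(W)\ge\log K+|\log a(W)-\log b(W)| .
\end{equation}
Both sides are unchanged when $W$ is replaced by $X\setminus W$. If
$s\in X$, take the side containing $s$. If $t\in X$, take the side not
containing $t$. Otherwise take a side with $a(W)\ge b(W)$. In all three
cases $a(W)\ge b(W)$, and $W$ together with the earlier clusters is the
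source side of a cut of value $D\gamma(W)b(W)/a(W)$. This cut splits $X$,
so its value is at least $KD$. This proves \eqref{eq:slack}.

\emph{2. One cluster.} Fix $\ell\ge2$ and put
$\epsilon=12\cdot2^{-\ell/2}$. We show that if $K$ is large enough, then
$X$ can use its internal edges to prepare, with certainty, a state
proportional to
\[
\ket{T_X}=\sum_x\ket{x}\otimes T_X\ket{x}.
\]
Here $T_X:\bigotimes_{v\in X}\C^{a_v}\to\bigotimes_{v\in X}\C^{b_v}$
satisfies
\begin{equation}\label{eq:TX}
T_X^\dagger T_X\ge I,\qquad\|T_X\|_2^2\le(1+\epsilon)D_X,
\end{equation}
and $v$ holds the input register $\C^{a_v}$ and the output register
$\C^{b_v}$.

Choose a root $o\in X$. Write the input of $v$ with
$\alpha_v=\lceil\log a_v\rceil$ bits. Put $\beta_v=\lfloor\log b_v\rfloor$
for $v\ne o$, and define $\beta_o$ by $\sum_v\beta_v=\sum_v\alpha_v$. Then
$\log b_o\le\beta_o\le\log b_o+2m$, and
\[
\sum_{v\in W}(\alpha_v-\beta_v)\le\log a(W)-\log b(W)+2m .
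\]
Suppose that $\log K\ge(\kappa+2)m^2$ for an integer $\kappa\ge0$. An edge
can teleport $\lfloor\log d_e\rfloor$ qubits, and this rounding lowers the
left side of \eqref{eq:slack} by at most $m^2$. We can therefore reserve
$\kappa$ one-qubit paths from $o$ to each other vertex of $X$. These are at
most $\kappa m$ simple paths, so they use at most $\kappa m^2$ units of any
cut. By \eqref{eq:slack}, the remaining capacities can route the supplies
$\alpha_v-\beta_v$. This second flow assigns to every input bit a
destination, possibly its own vertex, and a path to it. Exactly $\beta_v$
bits have destination $v$.

Arrange the bits of $v$ in at most $m$ consecutive blocks, one for each
destination. The set $[a_v]$ is a disjoint union of at most $m$ products of
sets of block values. This is clear if $a_v=2^{\alpha_v}$. Otherwise,
classify a number by the most significant block in which it differs from
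$a_v$. When the bits are regrouped by destination, $\prod_v[a_v]$ thus
becomes a disjoint union of at most $m^m$ boxes, with sides at most
$2^{\beta_v}\le4^mb_v$. Its identification with the figure formed by these
boxes has tensor rank at most $m^m$.

Theorem~\ref{th:change}(b), with $k=(4m)^m$, now gives $T_X$ satisfying
\eqref{eq:TX}. With the input bits held at their destinations, $\ket{T_X}$
is a sum of at most $C'\ell$ product vectors, where $C'\ge1$ depends only
on $m$. The share of each vertex can then be compressed to
$\kappa=\lceil\log(C'\ell)\rceil$ qubits. The root prepares the state and
teleports the compressed shares. The vertices expand them, and send the
input bits back along the paths of the second flow. All this is possible
when $K\ge(8C'\ell)^{m^2}$.

\emph{3. Joining the clusters.} For each oriented edge $e$, the tail
teleports the factor $\C^{d_e}$ of its output register to the head. The
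head measures it, together with the matching factor of its input register,
in the generalized Bell basis. For each of the $\prod_ed_e^2$ outcomes
$\omega$, the source and sink are left with the unnormalized state
\[
\frac{\sum_x\ket{x}\otimes T_\omega\ket{x}}
{\prod_X\|T_X\|_2\prod_e\sqrt{d_e}} .
\]
The $D\times D$ matrix $T_\omega$ is a product of unitaries and of the
operators $T_X\otimes I$, in topological order. By \eqref{eq:TX},
$T_\omega^{-1}$ is a contraction. The sink applies it as a filter, which on
success leaves exactly $\ket{\Phi_D}$. Since $\prod_XD_X=D\prod_ed_e$, the
total probability of success is
\[
\frac{D\prod_ed_e}{\prod_X\|T_X\|_2^2}\ge(1+\epsilon)^{-m}
\ge1-12m\,2^{-\ell/2}.
\]
Take $\ell=\lfloor K^{1/m^2}/(8C')\rfloor$. If this is less than $2$, the
theorem is trivial for a suitable $C$.
\end{IEEEproof}

\subsection{The diamond network}

For the diamond network the two terminal cuts may be arbitrarily close
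without being equal, and an additive surplus on the bridge is enough. Put
\[
\lambda=\frac{\min(d_1d_2,d_3d_4)}{\min(d_1d_4,d_2d_3)} .
\]
By \eqref{eq:cuts}, the min-cut equals $\min(d_1d_2,d_3d_4)$ exactly when
$d_5\ge\lambda$.

\begin{theorem}\label{th:diamond}
There are absolute constants $C,c>0$ such that every diamond network with
$d_5\ge\lambda$ satisfies
\begin{equation}
1-\Pr(\Net)\le C\,2^{-c(d_5-\lambda)} .
\end{equation}
\end{theorem}

\begin{IEEEproof}
By exchanging $s$ with $t$, and $n_1$ with $n_2$, we may assume that
$D=d_1d_2\le d_3d_4$ and $\lambda=d_2/d_4\ge d_1/d_3$. If $\lambda\le1$,
teleportation along the two outer paths gives $\Pr=1$. Otherwise put
\[
u=\lfloor\lambda\rfloor-1,\quad y=d_2-ud_4,\quad
x=\min(d_3-ud_1,2d_1).
\]
Then $d_4\le y<2d_4$ and $d_1y\le xd_4$, so also $d_1\le x$.

Map $u$ disjoint $d_1\times d_4$ blocks of the box $d_1\times d_2$ onto $u$
such blocks of the box $d_3\times d_4$. What is left of the first box is a
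box $d_1\times y$, and what is left of the second contains a box
$x\times d_4$. Apply Theorem~\ref{th:change}(b) to these two, with $m=k=2$.
We obtain
\[
T:\C^{d_1}\otimes\C^{d_2}\to\C^{d_3}\otimes\C^{d_4}
\]
of tensor rank at most $u+C'\ell$, with $T^\dagger T\ge I$ and
$\|T\|_2^2\le(1+24\cdot2^{-\ell/2})D$.

Take $\ell=\lfloor(d_5-\lambda)/C'\rfloor$, which we may assume is at least
$2$. The vector $\sum_i\ket{i}\otimes T\ket{i}$ has Schmidt rank at most
$d_5$ between $n_1$ and $n_2$, so they can prepare it using the bridge.
They teleport its input registers to $s$ and its output registers to $t$.
The sink applies the pseudoinverse of $T$ as a filter, and succeeds with
probability $D/\|T\|_2^2$.
\end{IEEEproof}

We remark that this protocol never fails when $T$ is unitary. This corrects
a value in~\cite{CJYZ}. Let $V:\C^2\to\C^3$ be the inclusion. The code used
there for the network $(2,3,3,2,4)$ is the unitary
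\[
T=V\otimes V^\dagger+\sum_{i=0}^1\ket{2}\bra{i}\otimes\ket{i}\bra{2},
\]
which has tensor rank at most $3$. Hence the network $(2,3,3,2,3)$ has
$\QOne=6$, and not $5$ as stated in \cite[Theorem~10]{CJYZ} on the basis of
a computer search.

\section{The networks $(n,n+1,n+1,n,r)$}

For $n,r\ge2$, let $\Net_{n,r}$ be the diamond network $(n,n+1,n+1,n,r)$.
It has min-cut $n(n+1)$ and gap at least $2r/3$, and $\lambda\le3/2$.
Theorem~\ref{th:diamond} bounds its failure probability by $O(2^{-cr})$ for
all $n$. We now show that the exponent can be improved at most
polynomially.

\begin{theorem}\label{th:lower}
There is an absolute constant $C$ such that, for every $r\ge2$, some $n$
with $2\le n\le2^{Cr^4\log r}$ satisfies
\begin{equation}
1-\Pr(\Net_{n,r})\ge2^{-Cr^4\log r}.
\end{equation}
\end{theorem}

The first step reduces an arbitrary protocol, in which $s$ and $t$ may take
part at any time, to a single operator. It uses the multiplicativity of the
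determinant, as in Gour's bounds by the $G$-concurrence~\cite{Gour}.

\begin{lemma}\label{lm:locc}
With $D=n(n+1)$,
\[
\Pr(\Net_{n,r})\le\max_\beta\frac{\|\beta\|_1^2}{D\|\beta\|_2^2},
\]
where $\beta:\C^n\otimes\C^{n+1}\to\C^{n+1}\otimes\C^n$ ranges over the
nonzero operators of tensor rank at most $r$.
\end{lemma}

\begin{IEEEproof}
Measure all leftover systems at the end of the protocol. Each successful
branch $\omega$ then has a Kraus operator
$M_\omega\otimes N_\omega\otimes\bra{\xi_\omega}$. Here $M_\omega$ and
$N_\omega$ are $D\times D$ matrices acting at $s$ and $t$, and $\xi_\omega$
is a product vector of $n_1$ and $n_2$. We have
\[
\sum_\omega M_\omega^\dagger M_\omega\otimes N_\omega^\dagger N_\omega
\otimes\ket{\xi_\omega}\bra{\xi_\omega}\le I .
\]
Applying $\bra{\xi_\omega}$ to the initial state leaves a vector whose
coefficient matrix $\beta_\omega$ has tensor rank at most $r$. Also
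$\|\beta_\omega\|_2^2=\bra{\xi_\omega}\rho\ket{\xi_\omega}$, where $\rho$
is the initial marginal of $n_1n_2$. Evaluating the inequality on the state
$I/D\otimes I/D\otimes\rho$ gives
\begin{equation}\label{eq:complete}
\sum_\omega\|M_\omega\|_2^2\|N_\omega\|_2^2\|\beta_\omega\|_2^2\le D^2 .
\end{equation}
If the branch has probability $p_\omega$, then
$N_\omega\beta_\omega M_\omega^{T}=\sqrt{p_\omega/D}\,I$ up to a phase.
Take determinants, and bound the geometric means of the singular values by
arithmetic means. This gives
\[
\frac{p_\omega}{D}\le\frac{\|M_\omega\|_2^2}{D}\cdot
\frac{\|N_\omega\|_2^2}{D}\cdot\frac{\|\beta_\omega\|_1^2}{D^2}.
\]
Sum over $\omega$ and use \eqref{eq:complete}.
\end{IEEEproof}

The factors of $\beta$ may have large operator norm, and the second step
removes this problem. Let $\|X\|_\tau^2$ be $\tr X^\dagger X$ divided by
the dimension of the domain of $X$. This norm is multiplicative on tensor
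products, and $\|X\|_\tau\le\|X\|$.

\begin{lemma}\label{lm:bounded}
Let $0<\theta\le1$ and $\Pr(\Net_{n,r})\ge1-\theta^4$. Then there are
contractions $A_i:\C^n\to\C^{n+1}$ and $B_i:\C^{n+1}\to\C^n$ such that
$T=\sum_{i=1}^rA_i\otimes B_i$ satisfies
$\|T^\dagger T-I\|_\tau\le8r^2\theta$.
\end{lemma}

\begin{IEEEproof}
Let $\beta$ attain the maximum in Lemma~\ref{lm:locc}, and let $U$ be a
unitary with $\tr U^\dagger\beta=\|\beta\|_1$. Rescale $\beta$ to be the
orthogonal projection of $U$ onto the line $\C\beta$. Then
$\|\beta-U\|_\tau\le\theta^2$.

Give the operators $\C^n\to\C^{n+1}$ the norm
\[
\nu(A)=\min_{A=A'+A''}\big(\|A'\|+\|A''\|_\tau/\theta\big).
\]
The first factors of $\beta$ span a space of dimension at most $r$. By
Auerbach's lemma, it has a basis $\tilde A_i$ such that these vectors and
their coordinate functionals $\varphi_i$ all have norm one with respect to
$\nu$. Extend the $\varphi_i$ by the Hahn--Banach theorem. Then, for all
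$A$,
\[
|\varphi_i(A)|\le\|A\|,\qquad|\varphi_i(A)|\le\|A\|_\tau/\theta .
\]
We have $\beta=\sum_i\tilde A_i\otimes\tilde B_i$ with
$\tilde B_i=(\varphi_i\otimes\mathrm{id})(\beta)$. Put
$B_i=(\varphi_i\otimes\mathrm{id})(U)$. For unit vectors $x,y$, the number
$\bra{y}B_i\ket{x}$ is the value of $\varphi_i$ on a compression of $U$, so
the first bound gives $\|B_i\|\le1$. The second gives
$\|\tilde B_i-B_i\|_\tau\le\theta$. Since $\nu(\tilde A_i)=1$, there is
also a contraction $A_i$ with $\|\tilde A_i-A_i\|_\tau\le\theta$.

Add zero terms if there are fewer than $r$. Then
$\|T-U\|_\tau\le3r\theta+\theta^2\le4r\theta$ and $\|T\|\le r$. The lemma
follows from $T^\dagger T-I=T^\dagger(T-U)+(T-U)^\dagger U$.
\end{IEEEproof}

The last step is a cut-and-paste argument. The relation
$T^\dagger T\approx I$ splits into linear relations satisfied at $n_1$ and
complementary ones satisfied at $n_2$. If two values of $n$ give nearly the
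same splitting, we can pair the first node of one with the second node of
the other, and inject a space into a smaller one.

\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
Put $p=r^2+1$ and
\[
N=(6p^2)^{2p^2},\quad\kappa=\frac1{5p^{3/2}(N+2)},\quad
\theta=\frac{\kappa^2}{8r^2}.
\]
Both $N+2$ and $\theta^{-4}$ are $2^{O(r^4\log r)}$. Suppose, for a
contradiction, that $\Pr(\Net_{n,r})\ge1-\theta^4$ for all $2\le n\le N+2$.

Fix such an $n$, and take $A_i,B_i$ from Lemma~\ref{lm:bounded}. Form the
$p$-tuples of contractions
\[
X=\big((A_i^\dagger A_j)_{i,j},\,I\big),\qquad
Y=\big((B_i^\dagger B_j)_{i,j},\,-I\big).
\]
For $e\in\C^p$ write $X(e)=\sum_ke_kX_k$, and similarly $Y(e)$. For a
$p\times p$ matrix $Z$ write $[X,Z,Y]=\sum_{k,k'}Z_{kk'}X_k\otimes Y_{k'}$.
Choose an orthonormal basis $e^1,\dots,e^p$ of $\C^p$ for which the
operators $Y(e^l)$ are mutually orthogonal. Since
$I=\sum_l\bar e^l(e^l)^T$,
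\[
T^\dagger T-I=[X,I,Y]=\sum_lX(\bar e^l)\otimes Y(e^l).
\]
The terms are orthogonal, so
$\|X(\bar e^l)\|_\tau\|Y(e^l)\|_\tau\le\kappa^2$ for each $l$. Let $P$ be
the sum of $\bar e^l(e^l)^T$ over those $l$ with
$\|Y(e^l)\|_\tau\le\kappa$. For every other $l$ we have
$\|X(\bar e^l)\|_\tau\le\kappa$. Hence, for all $p$-tuples $X^\circ$ and
$Y^\circ$ of contractions, of any dimensions,
\begin{equation}\label{eq:split}
\begin{aligned}
\|[X^\circ,P,Y]\|_\tau&\le p^{3/2}\kappa,\\
\|[X,I-P,Y^\circ]\|_\tau&\le p^{3/2}\kappa .
\end{aligned}
\end{equation}

The matrix $P$ is an orthogonal projection, so its entries lie in the
square $[-1,1]^2\subset\C$. Divide this square into $(6p^2)^2$ equal
squares, each of diameter less than $1/(2p^2)$. There are $N+1$ values of
$n$. So there are $n<n'$ whose matrices $P$ and $P'$ differ by at most
$1/(2p^2)$ in every entry. Mark the objects belonging to $n'$ with a prime,
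and consider
\[
\hat T=\sum_iA'_i\otimes B_i:\
\C^{n'}\otimes\C^{n+1}\to\C^{n'+1}\otimes\C^{n}.
\]
Since $n'(n+1)>(n'+1)n$, this operator has a kernel. Thus
$\|\hat T^\dagger\hat T-I\|\ge1$. On the other hand,
\begin{align*}
\hat T^\dagger\hat T-I={}&[X',I-P',Y]+[X',P,Y]\\
&+[X',P'-P,Y].
\end{align*}
The last term has operator norm at most $1/2$. So the sum of the first two
has operator norm at least $1/2$, and its $\tau$-norm is at least
\[
\frac1{2\sqrt{n'(n+1)}}\ge\frac1{2(N+2)}>2p^{3/2}\kappa .
\]
This contradicts \eqref{eq:split}.
\end{IEEEproof}

\begin{corollary}
Fix $m\ge4$. Let $K_m(\epsilon)$ be the infimum of the $K\ge1$ such that
every network with at most $m$ vertices and gap at least $K$ has
$\Pr\ge1-\epsilon$. Then, as $\epsilon\to0$,
\begin{equation}
\log K_m(\epsilon)=\Theta\big(\log\log(1/\epsilon)\big),
\end{equation}
with constants depending on $m$.
\end{corollary}

\begin{IEEEproof}
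Theorem~\ref{th:gap} gives $K_m(\epsilon)=O((\log(1/\epsilon))^{m^2})$.
Theorem~\ref{th:lower} gives $K_m(\epsilon)\ge2r/3$ whenever
$Cr^4\log r<\log(1/\epsilon)$, so
$K_m(\epsilon)\ge(\log(1/\epsilon))^{1/4-o(1)}$.
\end{IEEEproof}

The two bounds agree up to a constant factor when the gap is counted in
ebits, but they do not determine that factor. For the networks
$\Net_{n,r}$, the worst-case exponent of the failure probability lies
between $\Omega(r)$ and $O(r^4\log r)$. Our constants are also large, so
Theorem~\ref{th:diamond} says nothing about a bridge of dimension $2$ or
$3$. The true exponent, and the least $r$ for which
$\inf_n\Pr(\Net_{n,r})>0$, remain open.

\end{document}
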